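# Overlapping Clusters Add in $\ell_p$: The Minimax Risk of Cross-Cluster Weighted Ensembles in Noiseless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross-Cluster Weighted Forest of Ramchandran, Mukherjee and Parmigiani trains one learner per cluster and combines the learners by stacking. Its theory concerns noiseless outcomes and disjoint clusters. We determine how well this architecture can do when clusters overlap, allowing any base learners and any real weights. We assume noiseless outcomes that are a $\beta$-smooth function of $d\ge3$ covariates, a fixed clustering rule with piecewise continuous cluster densities, and sample size $n\to\infty$. Whereas merging adds the local sample sizes of the clusters, the best ensemble takes their $\ell_p$ norm, with $p=1+2\beta/d$. Thus $k$ equal, completely overlapping clusters are worth only $nk^{-2\beta/(2\beta+d)}$ observations. Our lower and upper bounds match up to constants depending only on $\beta$ and $d$. The upper bound uses learners that know the smoothness, the cluster distributions and the active covariates. We also optimize the unsupervised step. For $S$ independent uniform covariates, the largest fraction of the sample that a balanced partition can retain for every choice of active covariates has order $k^{-2\beta/(2\beta+d)}+1/S$. The cubic partition, which minimizes covariate range, improves on a random partition but misses this optimum by a power of $k$ when $S>d$ is fixed.

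## 1 Introduction

Data collected from several studies, sites or batches can be used for prediction in two ways. One can merge the groups and train a single learner, or train a learner on each group and combine the results by stacking (Breiman, 1996; Patil and Parmigiani, 2018). The Cross-Cluster Weighted Forest (CCWF) of Ramchandran, Mukherjee and Parmigiani (2021) takes the second route, with groups found by clustering and Random Forests as base learners.

For centered forests, noiseless outcomes and $k$ disjoint uniform clusters, those authors state that the ratio of ensemble to merged root mean squared error (RMSE) tends to $1/\sqrt2$, whatever the value of $k\geq2$. Their experiments add a second finding: k-means clusters give better ensembles than random partitions or the true, overlapping clusters. They attribute this to the smaller covariate ranges of k-means clusters. They leave overlapping clusters, general covariate distributions and algorithmic partitions as open theoretical problems.

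We ask how far a guarantee that is independent of $k$ can be extended, if one is free to improve both the base learners and the weights. For noiseless $\beta$-smooth outcomes in $d\ge3$ active covariates, we prove three results.

1. For a fixed clustering rule with piecewise continuous densities, we find the minimax risk of the architecture up to constants depending only on $\beta$ and $d$ (Theorem 3.1). Overlap enters through the $\ell_{1+2\beta/d}$ norm of the cluster membership probabilities.
2. For independent uniform covariates, we find the best balanced partition, up to such constants, when the clustering step does not know the active covariates (Theorem 4.1).
3. For uniform covariates and complete overlap, the lower bound holds for all $k\le cn^{1/4}$ if the weights are nonnegative and the learners preserve nonnegativity, as in CCWF (Theorem 4.2).

The closest earlier comparisons of merging and ensembling fix the base learner. They cover least squares and centered forests (Ramchandran and Mukherjee, 2021), ridge regression (Guan et al., 2019; Ramchandran and Mukherjee, 2026) and boosting (Shyr et al., 2022). A result of that kind leaves open whether another learner would close the gap. At a fixed noise level it often does: averaging suitably undersmoothed local estimators attains the minimax rate (Zhang et al., 2015; Chang et al., 2016; Szabó and van Zanten, 2019). We show that in the noiseless model no such repair exists. The benchmark there is the mean squared error $n^{-2\beta/d}$ of interpolation from random points (see Kohler and Krzyżak, 2013; Krieg and Sonnleitner, 2020). We know of no earlier lower bound for this problem that covers all local learners.

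Section 2 describes the class of algorithms. Section 3 states the main theorem, and Section 4 applies it to partitioning and weighting. All proofs are in the Appendix.

## 2 Algorithm Overview

> **Algorithm 1: General cross-cluster ensemble.** Fix integers $k,q\ge1$.
>
> 1. Assign each training point to one of $k$ clusters, by a fixed and possibly randomized rule that does not use the outcomes.
> 2. For $b=1,\dots,k$, compute $q$ prediction functions from the data in cluster $b$. Let $V_b$ be their linear span.
> 3. Return any element of $V_1+\dots+V_k$.

CCWF has $q=1$, a forest in Step 2 and nonnegative ridge regression in Step 3. Step 1 covers true clusters, random partitions, and k-means with centers fixed beforehand, for example on a separate unlabeled sample.

Taking $q>1$ allows an intercept, several learners per cluster, or covariate-dependent weights from a fixed finite-dimensional space (compare Wakayama and Sugasawa, 2024). Using each learner only on its own region is also allowed, because the indicator of that region can be built into Step 2.

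For the lower bounds, Step 3 is performed by an oracle that knows the outcome model. They therefore cover every method of fitting the weights.

## 3 Theory

### 3.1 Notation

Let $(\mathbf x_i,A_i)$, $i\le n$, be i.i.d. in $[0,1]^S\times\{1,\dots,k\}$, where $A_i$ is the cluster label and $\alpha_b=P(A=b)>0$. A set $J$ of $d$ covariates is active. We write $z=\mathbf x_J$, and the outcomes are $Y_i=f(z_i)$. The test point has the same distribution as a training point.

Let $\lambda_b(z)$ be the joint density of $z$ and the event $A=b$. Put
$$\lambda=\sum_b\lambda_b,\qquad \pi(z)=\frac{(\lambda_1(z),\dots,\lambda_k(z))}{\lambda(z)}.$$
Thus $\pi(z)$ is the vector of membership probabilities given the active covariates.

**Assumption 1.** The law of $z$ is carried by finitely many disjoint open convex sets. On each of them, every $\lambda_b$ is uniformly continuous and $\lambda$ is bounded away from zero.

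This includes uniform clusters on arbitrarily overlapping boxes, Gaussian mixtures restricted to the cube, and k-means cells of uniform covariates.

For $\beta>0$ and $\ell=\lfloor\beta\rfloor$, let $\mathcal H^\beta$ consist of the continuous $f:[0,1]^d\to[-1,1]$ with the following property: on each axis-parallel cube of side $r$ in $[0,1]^d$, some polynomial of degree at most $\ell$ is uniformly within $r^\beta$ of $f$. Up to the radius, this is the Hölder ball for noninteger $\beta$ and the Zygmund ball for integer $\beta$. Set
$$p=1+\frac{2\beta}{d},\qquad \kappa=1-\frac1p=\frac{2\beta}{2\beta+d}.$$
The letters $c,C$ denote positive constants that depend only on $\beta$ and $d$, and $\asymp$ denotes equality up to such constants.

#### 3.1.1 Modeling Approaches

A base learner is any measurable map from the data of one cluster to $q$ square-integrable functions of $\mathbf x$. It may depend on $n$, $\beta$, $J$, the law of $(\mathbf x,A)$, and a common random seed independent of the data. The best possible *Ensemble* has risk
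$$\mathcal R_E(n)=\inf_{\text{learners}}\ \sup_{f\in\mathcal H^\beta}\ \mathbb E\min_{g\in V_1+\dots+V_k}\|g-f\|^2_{L^2(P_{\mathbf x})}.$$
The best possible *Merged* learner has risk $\mathcal R_M(n)$, the ordinary minimax mean squared error over estimators that see all the data.

### 3.2 Asymptotic Analysis

Three supporting results give the lower bound. Lemma A.1 constructs a random outcome model whose fine features are nearly invisible to each cluster. Lemma A.2 produces a test function that is correlated with those features, yet has conditional mean zero given any one cluster. Lemma A.3 shows that the ensemble is asymptotically orthogonal to this test function, even with unbounded oracle weights.

**Theorem 3.1.** *Let $d\ge3$ and $\beta>0$. Fix $k$, $q$ and a law of $(\mathbf x,A)$ satisfying Assumption 1, and define*
$$\Gamma=\mathbb E\Big[\big(\lambda(z)\,\|\pi(z)\|_p\big)^{-2\beta/d}\Big].$$
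*Then*
$$c\,\Gamma\ \le\ \liminf_{n\to\infty}n^{2\beta/d}\mathcal R_E(n)\ \le\ \limsup_{n\to\infty}n^{2\beta/d}\mathcal R_E(n)\ \le\ C\,\Gamma .$$
*The upper bound is attained with $q=1$ by the plain sum of the $k$ predictors. The same inequalities hold for $\mathcal R_M(n)$ with $\|\pi(z)\|_p$ replaced by $1$.*

Near $z$, cluster $b$ has $m_b=n\lambda_b(z)$ observations per unit volume. The theorem says that the *Merged* makes use of $\sum_bm_b$ of them, and the best *Ensemble* makes use of
$$\Big(\sum_b m_b^{\,p}\Big)^{1/p}.$$

The exponent has a simple interpretation. Cluster $b$ resolves $f$ to accuracy $m_b^{-\beta/d}$. When it looks for finer features, the unresolved part acts as noise of variance $m_b^{-2\beta/d}$, although the data contain no noise. Its information about those features is therefore proportional to $m_b\cdot m_b^{2\beta/d}=m_b^p$, and an ensemble can only add these amounts.

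For disjoint clusters, such as those in the original analysis of CCWF, $\|\pi\|_p=1$. The comparison with merging is then independent of $k$ up to constants. For equal clusters with a common distribution, $\|\pi\|_p=k^{-\kappa}$, so for all large $n$
$$\sqrt{\mathcal R_E(n)/\mathcal R_M(n)}\ \asymp\ k^{\,2\beta^2/(d(2\beta+d))}. \tag{1}$$
Hence, for any base learner that attains the minimax rate on merged data, no bound on the ratio of worst-case RMSEs can be independent of $k$ once overlap is allowed.

## 4 Consequences for Partitioning and Weighting

### 4.1 The Role of Data Partitioning

Let $\mathbf x$ be uniform on $[0,1]^S$, and call a partition rule *balanced* if $A$ is uniform on $\{1,\dots,k\}$. Write $\pi_J$ for the membership probabilities given $\mathbf x_J$, and define
$$\operatorname{eff}_J=\Big(\mathbb E\,\|\pi_J\|_p^{-2\beta/d}\Big)^{-d/(2\beta)},\qquad \operatorname{eff}=\min_{|J|=d}\operatorname{eff}_J .$$
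Under the conditions of Theorem 3.1, $\mathcal R_E(n)\asymp(n\operatorname{eff}_J)^{-2\beta/d}$ for large $n$. So $\operatorname{eff}_J$ is the fraction of the sample that the partition retains. We take the minimum over $J$ because an unsupervised step cannot know which covariates are active.

**Theorem 4.1.** *Let $\mathbf x$ be uniform on $[0,1]^S$, with $S\ge d$ and $k\ge2$. Every balanced rule satisfies*
$$\operatorname{eff}\le C\Big(k^{-\kappa}+\frac1S\Big).$$
*Conversely, draw $j$ uniformly from $\{1,\dots,S\}$, independently for each observation, and set $A=\lceil k(j-1+x_j)/S\rceil$. This slicing rule is balanced, satisfies Assumption 1 for every $J$, and has $\operatorname{eff}\ge\max(k^{-\kappa},1/S)$.*

For comparison, take $k=r^S$ and divide the unit cube into $k$ congruent cubes. This partition is a fixed point of the population k-means iteration. Its vector $\pi_J$ is uniform on $r^{S-d}$ labels. It also minimizes the covariate range, averaged over coordinates and clusters, among balanced rules. Indeed, the bounding box of any cluster has volume at least $1/k$, and so has mean side at least $k^{-1/S}$.

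| Partition | Average covariate range | $\operatorname{eff}$ |
|---|---|---|
| Random, or true clusters with a common distribution | $1$ | $k^{-\kappa}$ |
| Cubes | $k^{-1/S}$ | $k^{-\kappa(1-d/S)}$ |
| Slices | at least $1-1/S$ | $\asymp k^{-\kappa}+1/S$ |

**Geometric clusters improve on overlapping ones.** Cubes retain $k^{\kappa d/S}$ times as much of the sample as completely overlapping clusters. When all covariates are active, they retain all of it. The advantage of geometric partitions observed for CCWF thus has a counterpart that persists after optimizing the base learner.

**Minimizing covariate range is not optimal.** For fixed $S>d$, the efficiency of cubes tends to zero as a power of $k$. Slices have almost full range, and their efficiency stays at least $1/S$.

**Many inactive covariates remove the benefit of clustering.** If $S\ge k^\kappa$, no balanced rule has efficiency more than a constant times that of the random partition.

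### 4.2 The Role of Nonnegative Weights

Theorem 3.1 lets $n$ grow with $k$ fixed. For the weighting scheme of CCWF, $k$ can grow polynomially. Call an ensemble *nonnegative* if $q=1$, its weights are nonnegative, and each learner returns a nonnegative function whenever its training outcomes are nonnegative. Forests that average outcomes within leaves have the last property.

**Theorem 4.2.** *Let $d\ge3$, let $z$ be uniform on $[0,1]^d$, and let $\pi\equiv(1/k,\dots,1/k)$.*

*(i) If $k\le cn^{1/4}$, every nonnegative ensemble has worst-case mean squared error at least $c(nk^{-\kappa})^{-2\beta/d}$ over $\mathcal H^\beta$, even with oracle nonnegative weights.*

*(ii) For $\beta=1$, this bound and the lower bound of Theorem 3.1 also hold over the 1-Lipschitz functions bounded by 1. On that class, a single merged regression tree on the active covariates has mean squared error at most $Cn^{-2/d}$.*

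In this setting, CCWF with any splitting rule has worst-case Lipschitz RMSE at least $ck^{2/(d(d+2))}$ times that of one merged tree.

## 5 Conclusions

In noiseless smooth regression with at least three active covariates, the accuracy available to a cross-cluster ensemble is governed by an $\ell_p$ norm of the membership probabilities. Disjoint clusters cost at most a constant factor, while complete overlap costs a power of $k$ that no base learner or stacking rule recovers. For uniform covariates, the same quantity identifies the best unsupervised partition.

The results have four limitations. First, they are worst-case comparisons with an optimal merged learner. They do not exclude gains over a suboptimal merged forest, such as those reported for CCWF. Second, the upper bound uses learners that know $\beta$, $J$ and the cluster densities. Third, the lower bounds do not cover $d\le2$, clusters fitted on the training covariates themselves, or unrestricted weights with $k$ growing polynomially in $n$. Fourth, they do not cover weights that vary freely with the test point and use all the design points, as in nested kriging (Rullière et al., 2016). Some restriction of this last kind is necessary. Sending each test point to the cluster of its nearest training point turns local nearest-neighbor rules into the merged one.

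## A Proofs for Theoretical Analysis

### A.1 The Block Model

The lower bound uses many independent copies of one small experiment. Fix $\tau_1,\dots,\tau_k>0$ with $\sum_b\tau_b^p=1$. Let $L_b\ge1$ be the power of two satisfying
$$2^{-d}<\tau_bL_b^d\le1,$$
and put $L=\max_bL_b$. The *block* is $B=[-L,L]^d$. For each power of two $t$ with $1\le t\le L$, let $\mathcal Q_t$ be the partition of $[-L/2,L/2]^d$ into cubes of side $t$. Write $c_Q$ for the center of $Q$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For each of the $L^d$ unit cubes $u\in\mathcal Q_1$, let $\varphi_u(y)=\psi(2(y-c_u))$. This function is supported in $u$, and $\gamma=\int\varphi_u^2$ depends only on $d$.

Let $\mathcal T$ be the set of distinct values among $L_1,\dots,L_k$. Define the random function
$$F(y)=\sum_{u\in\mathcal Q_1}\eta_u\varphi_u(y)+\sum_{t\in\mathcal T}\sum_{Q\in\mathcal Q_t}t^\beta\,\psi\Big(\frac{y-c_Q}{t}\Big)\sum_{\nu\in\mathbb N_0^d}2^{-|\nu|}\xi_{Q,\nu}\Big(\frac{y-c_Q}{t}\Big)^{\nu}. \tag{2}$$
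All coefficients are independent. The $\eta_u$ are uniform signs, and the $\xi_{Q,\nu}$ have density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. The function $F$ is supported inside $B$. Conditioning on $F$ will mean conditioning on all its coefficients.

Cluster $b$ observes $D_b$, the pairs $(y,F(y))$ at the points of a Poisson process of intensity $\tau_b$ on $B$. These processes are independent of each other and of $F$.

### A.2 Supporting Lemmas

**Lemma A.1.** *If $d\ge3$, then $\mu_{b,u}=\mathbb E[\eta_u\mid D_b]$ satisfies $\mathbb E\mu_{b,u}^2\le C\tau_b^p$.*

*Proof.* Put $t=L_b$, and let $Q\in\mathcal Q_t$ contain $u$. Reveal all coefficients except $\eta_u$ and $\xi_Q=(\xi_{Q,\nu})_\nu$. By Jensen's inequality, this can only increase the second moment of the posterior mean. Condition on the revealed coefficients and on the design points of cluster $b$.

Let $P_\pm$ be the conditional laws of the observed outcomes given $\eta_u=\pm1$. The conditional second moment of the posterior mean is
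$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\ \le\ \int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2=:H^2(P_+,P_-).$$

Let $y_1,\dots,y_N$ be the design points in $c_Q+[-t,t]^d$, and put $\tilde y_i=(y_i-c_Q)/t$. Consider the polynomial
$$G(y)=2t^{-\beta}\sum_{i:\,y_i\in u}\varphi_u(y_i)\prod_{l\ne i}\frac{\langle y-\tilde y_l,\ \tilde y_i-\tilde y_l\rangle}{|\tilde y_i-\tilde y_l|^2}=\sum_\nu G_\nu y^\nu .$$
It satisfies $t^\beta\psi(\tilde y_i)G(\tilde y_i)=2\varphi_u(y_i)$ for every $i$. Hence changing $\eta_u$ from $-1$ to $1$ has the same effect on all observed outcomes as adding $\theta_\nu=2^{|\nu|}G_\nu$ to each $\xi_{Q,\nu}$.

The square root of the density of $\xi_{Q,\nu}$ has a derivative of squared $L^2$ norm $5/2$. A shift by $\theta_\nu$ therefore has $H^2\le\frac52\theta_\nu^2$. Since $H^2$ is subadditive over products and does not increase under measurable maps,
$$H^2(P_+,P_-)\le\tfrac52\sum_\nu\theta_\nu^2\le\tfrac52\|G\|_*^2,\qquad\text{where }\|G\|_*=\sum_\nu2^{|\nu|}|G_\nu| .$$

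The norm $\|\cdot\|_*$ is submultiplicative, and each linear factor of $G$ has norm at most $3\sqrt d/|\tilde y_i-\tilde y_l|$. By Cauchy–Schwarz and $N\le2^{N-1}$,
$$\|G\|_*^2\le4t^{-2\beta}\sum_{i:\,y_i\in u}\ \prod_{l\ne i}\frac{18d}{|\tilde y_i-\tilde y_l|^2}.$$

We now average over the design. For a Poisson process $\{w_i\}$ with finite intensity measure $\sigma$, a set $U$ and $g\ge0$, the Mecke formula and the generating functional (Last and Penrose, 2017) give
$$\mathbb E\sum_{i:\,w_i\in U}\prod_{l\neq i}g(w_i,w_l)=\int_U\exp\Big(\int(g(w,w')-1)\,d\sigma(w')\Big)d\sigma(w).$$
The points $\tilde y_i$ have intensity $\tau_bt^d\le1$, and the expected number of $y_i$ in $u$ is $\tau_b$. Therefore
$$\mathbb E\|G\|_*^2\le4t^{-2\beta}\,\tau_b\exp\Big(18d\int_{[-2,2]^d}|y|^{-2}dy\Big).$$
The integral is finite because $d\ge3$. Finally, $t^{-2\beta}\le4^\beta\tau_b^{2\beta/d}$. ∎

The next lemma constructs a function orthogonal to all sums of single-cluster statistics. These sums form the space used in Hájek's (1968) projection.

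**Lemma A.2.** *If $d\geq3$, there is a bounded random element $\Phi$ of $L^2(B)$, determined by $(F,D_1,\dots,D_k)$, such that:*

*(a) $\mathbb E[\Phi\mid D_b]=0$ for every $b$;*

*(b) $\mathbb E\langle\Phi,F\rangle=\gamma L^d$;*

*(c) $\mathbb E\|\Phi\|^2\le CL^d$;*

*(d) $\mathbb E[\|\Phi\|^2\mid D_b]\le CL^d(1+\sum_{b'}\tau_{b'})$ for every $b$.*

*Proof.* Fix $b$ and $u$. Let $O$ be the event that cluster $b$ has no point in $u$, so $P(O)=e^{-\tau_b}$. Let $D^\circ$ be the part of $D_b$ outside $u$. The event $O$ is independent of $(F,D^\circ)$, and $\eta_u$ is independent of $(O,D^\circ)$. In particular, $\mu_{b,u}=0$ on $O$. Define
$$Z=\mathbb E[\mu_{b,u}\mid F,D^\circ],\qquad \zeta_{b,u}=\mu_{b,u}-e^{\tau_b}Z\,\mathbf 1_O .$$
Then $\mathbb E[\zeta_{b,u}\mid F,D^\circ]=0$. On $O$ the data $D_b$ consist of $D^\circ$ alone, so
$$\mathbb E[Z\mathbf 1_O\mid D_b]=\mathbf 1_O\,\mathbb E[Z\mid D^\circ]=\mathbf 1_O\,\mathbb E[\eta_u\mid D^\circ]=0 .$$
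We have shown that
$$\mathbb E[\zeta_{b,u}\mid F]=0,\qquad\mathbb E[\zeta_{b,u}\mid D_b]=\mu_{b,u}. \tag{3}$$

The two terms of $\zeta_{b,u}$ have disjoint supports. By Jensen's inequality and Lemma A.1,
$$\mathbb E\zeta_{b,u}^2=\mathbb E\mu_{b,u}^2+e^{\tau_b}\mathbb EZ^2\le C\tau_b^p .$$
Also $|\mu_{b,u}|\le\mathbf 1_{O^c}$ and $|Z|\le1-e^{-\tau_b}$. Thus $|\zeta_{b,u}|\le2$ and $\mathbb E[\zeta_{b,u}^2\mid F]\le e^{\tau_b}-1\le2\tau_b$.

Now set
$$\phi_u=\eta_u-\sum_b\zeta_{b,u},\qquad\Phi=\sum_u\phi_u\varphi_u .$$
The datasets are independent given $F$, so $\mathbb E[\zeta_{b',u}\mid F,D_b]=0$ for $b'\ne b$. With (3), this proves (a).

Next, $\mathbb E[\Phi\mid F]=\sum_u\eta_u\varphi_u$, and the signs are independent of the second part of (2). This proves (b).

Conditional independence gives $\mathbb E\phi_u^2=1+\sum_b\mathbb E\zeta_{b,u}^2\le1+C\sum_b\tau_b^p=1+C$, which proves (c). It also gives $\mathbb E[\phi_u^2\mid F,D_b]\le9+2\sum_{b'}\tau_{b'}$, which proves (d). ∎

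Property (a) handles fixed weights. Oracle weights need a further argument, since they depend on all clusters and can exploit near cancellations among the predictors. We use ghost samples, a device going back to Vapnik and Chervonenkis (1971).

Take $s$ independent copies of the block model. Write $\mathbf F=(F_i)_{i\le s}$ and $\boldsymbol\Phi=(\Phi_i)_{i\le s}$, regarded as elements of $L^2(B)^s$. Let $\mathbf D_b$ be all the data of cluster $b$.

**Lemma A.3.** *Fix $k,q,\tau_1,\dots,\tau_k$. For each $b$, let $V_b\subset L^2(B)^s$ be a subspace of dimension at most $q$ determined by $\mathbf D_b$. Let $\hat{\mathbf F}$ be the orthogonal projection of $\mathbf F$ onto $\sum_bV_b$. Then, uniformly over the maps $\mathbf D_b\mapsto V_b$,*
$$\mathbb E|\langle\boldsymbol\Phi,\hat{\mathbf F}\rangle|=o(s)\qquad\text{as }s\to\infty .$$

*Proof.* Put $K=kq$. Choose $\Lambda$, independent of $s$, with $\|F_i\|,\|\Phi_i\|\le\Lambda$ almost surely. Then $\|\hat{\mathbf F}\|\le\Lambda\sqrt s$.

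*(i) A deterministic fact.* Let $U$ be a subspace of dimension less than $K$, and let $V^0,\dots,V^R$ be finite-dimensional subspaces. Call $j$ *exceptional* if some $v_j\in V^j$ satisfies
$$\delta_j:=\operatorname{dist}\Big(v_j,\sum_{l\ne j}V^l\Big)>K\operatorname{dist}(v_j,U).$$
Fewer than $K$ indices are exceptional. Otherwise, take $K$ of them. The projections of their vectors onto $U$ satisfy a nontrivial relation $\sum_jc_jP_Uv_j=0$, and then
$$\max_j|c_j|\delta_j\le\Big\|\sum_jc_jv_j\Big\|\le\sum_j|c_j|\operatorname{dist}(v_j,U)<\max_j|c_j|\delta_j ,$$
a contradiction.

*(ii) Ghost samples control cancellation.* Fix $R$. For each $b$, draw $R$ further independent designs, label them with the same $\mathbf F$, and apply learner $b$ to each. Let $W$ be the sum of the resulting $kR$ subspaces, so $\dim W\le KR$.

Put $V_{-b}=\sum_{b'\ne b}V_{b'}$. Given $\mathbf F$ and the real data of the other clusters, $V_b$ and its $R$ ghosts are i.i.d. Apply (i) with $U=V_{-b}$. By exchangeability, $V_b$ is exceptional with probability at most $K/(R+1)$. Thus there is an event $\mathcal E$, with $P(\mathcal E^c)\le kK/(R+1)$, on which
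$$\operatorname{dist}(v,W)\le K\operatorname{dist}(v,V_{-b})\qquad\text{for all }b\text{ and all }v\in V_b .$$

Write $\hat{\mathbf F}=\sum_bv_b$ with $v_b\in V_b$. Then $\operatorname{dist}(v_b,V_{-b})\le\|\hat{\mathbf F}\|$. On $\mathcal E$ we therefore have
$$\hat{\mathbf F}=P_W\hat{\mathbf F}+\sum_bv_b',\qquad v_b'\in V_b':=(1-P_W)V_b,\qquad\|v_b'\|\le K\Lambda\sqrt s. \tag{4}$$

*(iii) Restrict to blocks that the ghosts miss.* Let $I$ be the set of blocks containing no ghost point. Each block belongs to $I$ independently with probability
$$\rho=\exp\Big(-R|B|\sum_b\tau_b\Big)>0,$$
and $I$ is independent of $\mathbf F$ and the real data. Let $\boldsymbol\Phi_I$ equal $\Phi_i$ on blocks in $I$ and zero elsewhere.

Condition on all ghost data and on one $\mathbf D_b$. The blocks remain independent. For $i\in I$ the ghosts reveal nothing about block $i$, so $\Phi_i$ has conditional mean zero by Lemma A.2(a). Any unit vector $e$ determined by the conditioning therefore satisfies $\mathbb E\langle\boldsymbol\Phi_I,e\rangle^2\le\Lambda^2$.

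Both $W$ and $V_b'$ are determined by this conditioning. Summing over orthonormal bases gives
$$\mathbb E\|P_W\boldsymbol\Phi_I\|^2\le KR\Lambda^2,\qquad\mathbb E\|P_{V_b'}\boldsymbol\Phi_I\|^2\le q\Lambda^2 .$$
By (4),
$$\mathbb E\big[|\langle\boldsymbol\Phi_I,\hat{\mathbf F}\rangle|\mathbf 1_{\mathcal E}\big]\le\Lambda^2\sqrt s\,\big(\sqrt{KR}+kK\sqrt q\big).$$

*(iv) Return to all blocks.* Since $I$ is independent of $(\boldsymbol\Phi,\hat{\mathbf F})$,
$$\mathbb E\big(\langle\boldsymbol\Phi_I,\hat{\mathbf F}\rangle-\rho\langle\boldsymbol\Phi,\hat{\mathbf F}\rangle\big)^2\le\mathbb E\sum_i\langle\Phi_i,\hat F_i\rangle^2\le\Lambda^4s .$$
On $\mathcal E^c$ we use $|\langle\boldsymbol\Phi,\hat{\mathbf F}\rangle|\le\Lambda^2s$. Altogether,
$$\frac{\mathbb E|\langle\boldsymbol\Phi,\hat{\mathbf F}\rangle|}{s}\le\frac{\Lambda^2(1+\sqrt{KR}+kK\sqrt q)}{\rho\sqrt s}+\frac{\Lambda^2kK}{R+1}.$$
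Let $s\to\infty$ and then $R\to\infty$. ∎

### A.3 Proof of Theorem 3.1

Step (i) localizes the problem. Steps (ii)–(iv) prove the lower bound by embedding the block model. Steps (v) and (vi) prove the upper bound, and Step (vii) treats the *Merged*.

**(i) Localization.** Subdivide the sets in Assumption 1 by a fixed grid, fine enough that each $\lambda_b$ varies by at most $\varepsilon$ on each resulting convex piece $\Omega$. On a given piece put $a_b=\inf_\Omega\lambda_b$ and $\bar a_b=a_b+\varepsilon$. Because $\lambda$ is bounded away from zero, we can choose $\varepsilon>0$ so that on every piece
$$a_b\le\lambda_b\le\bar a_b,\qquad\|\bar a\|_1\le2\|a\|_1,\qquad\|\bar a\|_p\le2\|a\|_p .$$
It follows that
$$\Gamma\asymp\sum_\Omega|\Omega|\,\|a\|_1\,\|a\|_p^{-2\beta/d}, \tag{5}$$
where $a$ depends on $\Omega$.

**(ii) Reduction to Poisson samples.** Suppose that cluster $b$ instead observes $f$ at an independent Poisson process with intensity $2n\bar a_b$ on each piece. It can simulate its original learner as follows.

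The common seed supplies multinomial cluster sizes $(n_1,\dots,n_k)$. Cluster $b$ thins its process to intensity $2n\lambda_b$ and keeps $n_b$ of the remaining points, chosen at random. It draws their inactive covariates from the conditional law given $z$ and $A=b$, and runs the learner. It then replaces each output by its conditional expectation given $z$, which cannot increase the distance from $f$ to the span. If it has too few points, it returns zero.

The probability that some cluster has too few points is at most $2\sum_be^{-cn\alpha_b}$, and the oracle loss is always at most 1. It therefore suffices to prove the lower bound in the Poisson model. We bound an average over $f$, so we may also condition on the seed.

**(iii) The prior.** On a piece $\Omega$, set
$$h=(2n\|\bar a\|_p)^{-1/d},\qquad\tau_b=\bar a_b/\|\bar a\|_p .$$
The $\tau_b$, and hence $L$, do not depend on $n$. Place $s=(1+o(1))|\Omega|/(2Lh)^d$ cubes $o_i+hB$ with disjoint interiors in $\Omega$. On this piece define
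$$f(z)=c_0h^\beta\sum_{i\le s}F_i\big((z-o_i)/h\big),$$
with independent copies $F_i$ of (2). Do this independently on all pieces, and put $f=0$ elsewhere.

We check that $f\in\mathcal H^\beta$ for a suitable $c_0=c_0(\beta,d)$. The power series in (2) has derivatives of each order bounded on $[-1,1]^d$, uniformly in its coefficients. At each scale $t$, the supports overlap at most $2^d$ times.

Group the terms of $f$, over all pieces, by the integer $j$ with $th\in(2^{-j-1},2^{-j}]$. The terms $\eta_u\varphi_u$ count as having $t=1$. Different pieces have disjoint supports, so the $j$th group $f_j$ satisfies
$$\|\partial^\nu f_j\|_\infty\le Cc_0\,2^{-j(\beta-|\nu|)}\qquad(|\nu|\le\ell+1). \tag{6}$$
On a cube of side $r$, approximate $f_j$ by zero if $2^{-j}\le r$, and otherwise by its Taylor polynomial of degree $\ell$. The total error is at most
$$Cc_0\Big(\sum_{2^{-j}\le r}2^{-j\beta}+r^{\ell+1}\sum_{2^{-j}>r}2^{j(\ell+1-\beta)}\Big)\le Cc_0r^\beta,$$
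because $0<\beta<\ell+1$. Also $\|f\|_\infty\le Cc_0$, because $Lh\le1$. A sufficiently small $c_0$ gives $f\in\mathcal H^\beta$.

**(iv) The lower bound.** Fix a piece, and condition on all data outside its blocks. These data are independent of the contents of the blocks. Restrict the predictors to the blocks, and let the oracle choose separate weights for this piece. Both changes can only reduce the loss.

After rescaling, cluster $b$ has intensity $2n\bar a_bh^d=\tau_b$, so we are in the setting of Lemma A.3. By Cauchy–Schwarz and Lemmas A.2 and A.3,
$$\mathbb E\|\mathbf F-\hat{\mathbf F}\|^2\ge\frac{\big(\mathbb E\langle\boldsymbol\Phi,\mathbf F-\hat{\mathbf F}\rangle\big)^2}{\mathbb E\|\boldsymbol\Phi\|^2}\ge\frac{(\gamma sL^d-o(s))^2}{CsL^d}\ge(c-o(1))\,sL^d. \tag{7}$$
The $o(1)$ is uniform over the learners and the conditioning.

Undoing the scaling multiplies squared norms by $c_0^2h^{2\beta+d}$. Since $\lambda\ge\|a\|_1$ on $\Omega$, this piece contributes at least
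$$(c-o(1))\,|\Omega|\,\|a\|_1\,h^{2\beta}$$
to the average risk. Summing over pieces and using (5) proves the lower bound.

**(v) A pilot estimate.** For the upper bound, each learner interpolates one subsample and corrects the bias with another. This is the control variate idea of Bakhvalov (1959). Debiasing before averaging is also used by Lee et al. (2017). The pilot bound below is the usual norming-set argument (Wendland, 2005).

Cluster $b$ uses two disjoint subsamples, each of size $N_b=\lceil n\alpha_b/4\rceil$, and returns zero if it has too few points. Condition on the labels. The event that some cluster has too few points has exponentially small probability, and the outputs defined below have bounded conditional second moments. We may therefore ignore that event.

Fix a sequence that is dense in $\mathcal H^\beta$ for the supremum norm. Let $g_b$ be its first member that fits the first subsample within $e^{-n}$. Fix a piece $\Omega$ with $a_b>0$. We claim that for large $n$, uniformly in $f\in\mathcal H^\beta$ and $z\in\Omega$,
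$$\mathbb E(f-g_b)^2(z)\le C_\Omega\,(na_b)^{-2\beta/d}. \tag{8}$$
We also claim that $C_\Omega$ can be replaced by $C$ if the sup-norm distance from $z$ to $\partial\Omega$ is at least $r_n=n^{-1/(2d)}$.

Fix a cube in $\Omega$, of side $\delta$ say. Contract both this cube and $[0,1]^d$ towards $z$ by a factor $r\le1$. By convexity we obtain cubes $Q'\subset Q\subset[0,1]^d$ of sides $\delta r$ and $r$, with $z\in Q$ and $Q'\subset\Omega$.

Divide $Q'$ into $M_0^d$ equal cubes, where $M_0=M_0(\ell,d)$ is large. Suppose each contains a point of the first subsample. By Markov's polynomial inequality, the supremum on $Q'$ of a polynomial of degree at most $\ell$ is at most twice its largest absolute value at those points. Its supremum on $Q$ is at most $C_\delta$ times its supremum on $Q'$. Since $f-g_b$ is within $2r^\beta$ of such a polynomial on $Q$, we obtain
$$P\big(|f-g_b|(z)>C_\delta(r^\beta+e^{-n})\big)\le M_0^d\exp\big(-na_b(\delta r/M_0)^d/4\big).$$
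Integrating this tail bound, with $|f-g_b|\le2$, gives (8). For points away from the boundary, take $Q'=Q$ centered at $z$, with $\delta=1$ and $r\le r_n$. The probability at $r=r_n$ is exponentially small in $\sqrt n$, which proves the second claim.

**(vi) The upper bound.** On the piece $\Omega$, now set $h=(n\|a\|_p)^{-1/d}$. Intersect $\Omega$ with a grid of side $h$. Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto functions that are polynomials of degree at most $\ell$ on each cell. Let $(e_\nu)$ be an orthonormal basis of its range, with each member supported on one cell. Then $\|f-\Pi f\|^2_{L^2(\Omega)}\le|\Omega|h^{2\beta}$.

For $a_b>0$, define
$$\tilde f_b=\Pi g_b+\frac{\alpha_b}{N_b}\sum_{i:\,z_i\in\Omega}\frac{Y_i-g_b(z_i)}{\lambda_b(z_i)}\sum_\nu e_\nu(z_i)\,e_\nu ,$$
where $i$ runs over the second subsample of cluster $b$. Given $g_b$, this estimator has mean $\Pi f$. Its variance satisfies
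$$\mathbb E\|\tilde f_b-\Pi f\|^2_{L^2(\Omega)}\le\frac4{na_b}\int_\Omega\mathbb E(f-g_b)^2\sum_\nu e_\nu^2 .$$

The integral of $\sum_\nu e_\nu^2$ over any cell is $\binom{\ell+d}{d}$. There are $(1+o(1))|\Omega|h^{-d}$ cells, and only $o(h^{-d})$ of them come within $r_n$ of the boundary. By Step (v), for large $n$,
$$\mathbb E\|\tilde f_b-\Pi f\|^2_{L^2(\Omega)}\le C|\Omega|h^{-d}(na_b)^{-p}.$$

Let learner $b$ return, on this piece, the function $(a_b/\|a\|_p)^p\tilde f_b$, or zero if $a_b=0$. These coefficients sum to one, and the $\tilde f_b$ are independent. The sum $\hat f$ of the $k$ outputs therefore satisfies
$$\mathbb E\|\hat f-f\|^2_{L^2(\Omega)}\le|\Omega|h^{2\beta}+C|\Omega|h^{-d}(n\|a\|_p)^{-p}\le C|\Omega|h^{2\beta}.$$
Use $\lambda\le2\|a\|_1$, sum over pieces, and apply (5).

**(vii) The Merged.** Cluster labels can be simulated from the covariates, so they do not affect $\mathcal R_M$. Apply the preceding steps with $k=1$. The lower bound covers every estimator, and the upper bound uses no oracle. ∎

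### A.4 Proof of Theorem 4.1

**(i) The slicing rule.** The variable $(j-1+x_j)/S$ is uniform on $[0,1]$, so the rule is balanced. Each $\pi_J$ is constant on the boxes of a finite grid, so Assumption 1 holds.

Fix $j_0\in J$. With probability $1/S$ the rule selects $j_0$, and the label is then determined by $\mathbf x_J$. Hence $\|\pi_J\|_p\ge\|\pi_J\|_\infty\ge1/S$. Every probability vector on $k$ labels also has $\ell_p$ norm at least $k^{-\kappa}$.

**(ii) An arbitrary balanced rule.** Choose $T=\lfloor S/d\rfloor\ge S/(2d)$ disjoint sets $J_1,\dots,J_T$ of size $d$. Define
$$g_{l,b}=\Big(\frac{\pi_{J_l,b}}{\|\pi_{J_l}\|_p}\Big)^{p-1}\in[0,1],\qquad U_b=\sum_{l=1}^Tg_{l,b}.$$
The vectors $g_l$ are independent and satisfy $\sum_bg_{l,b}^{1/\kappa}=1$. Consequently $k^{-1}\sum_bg_{l,b}\le k^{-\kappa}$. By Jensen's inequality,
$$T\operatorname{eff}\le\sum_l\mathbb E\|\pi_{J_l}\|_p=\mathbb EU_A .$$

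We bound $\mathbb EU_A$ by the exponential moment argument for selection bias (compare Russo and Zou, 2016). For $\theta>0$, put $M_b=\log\mathbb Ee^{\theta U_b}$. Then
$$\mathbb E[\theta U_A-M_A]\le\log\mathbb Ee^{\theta U_A-M_A}\le\log\sum_b\mathbb Ee^{\theta U_b-M_b}=\log k .$$
For $g\in[0,1]$ we have $e^{\theta g}-1\le2\theta g+e^\theta(\theta g)^{1/\kappa}$, as one sees by treating $\theta g\le1$ and $\theta g>1$ separately. Balance and independence give
$$\mathbb EM_A\le\frac1k\sum_{b,l}\mathbb E\big(e^{\theta g_{l,b}}-1\big)\le T\Big(2\theta k^{-\kappa}+\frac{e^\theta\theta^{1/\kappa}}k\Big).$$

Take $\theta=(\log k)/(2p)$. Since $\theta^{1/\kappa-1}\le Ce^\theta$ and $e^{2\theta}/k=k^{-\kappa}$, we obtain
$$\mathbb EU_A\le2p+CTk^{-\kappa}.$$
Divide by $T$. ∎

### A.5 Proof of Theorem 4.2

**(i) Growing $k$.** Use Steps (ii) and (iii) of Section A.3 with one piece and $\bar a_b=1/k$. Then
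$$\tau_b=k^{-1/p},\qquad L^d\le k^{1/p},\qquad h^{-d}=2nk^{-\kappa},\qquad s\asymp(Lh)^{-d}\asymp n/k .$$
For $k\le cn^{1/4}$ with $c$ small, the error $2ke^{-cn/k}$ in the Poisson reduction is negligible compared with $h^{2\beta}$. The reduction preserves nonnegativity.

We have $|F|\le CL^\beta$. Add the constant $Cc_0(Lh)^\beta$ to $f$ to make it nonnegative, decreasing $c_0$ if necessary. In block units, the new function $\mathbf F^+$ satisfies
$$\|\mathbf F^+\|^2\le CsL^{2\beta+d}\le Csk,\qquad\mathbb E\langle\boldsymbol\Phi,\mathbf F^+\rangle=\gamma sL^d,$$
where the equality uses $\mathbb E\Phi=0$.

Let $e_b$ be the restriction of predictor $b$ to the blocks, normalized to unit length unless it is zero. Let $\hat{\mathbf F}=\sum_bw_be_b$, with $w_b\ge0$, be the projection of $\mathbf F^+$ onto the cone they generate. All the $e_b$ are nonnegative, so
$$\sum_bw_b^2\le\|\hat{\mathbf F}\|^2\le\|\mathbf F^+\|^2\le Csk .$$

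Given $\mathbf D_b$, the $\Phi_i$ are independent and centered. Lemma A.2(d) therefore gives
$$\mathbb E\langle\boldsymbol\Phi,e_b\rangle^2\le CL^d(1+k^{1-1/p})\le Ck .$$
By Cauchy–Schwarz, $\mathbb E|\langle\boldsymbol\Phi,\hat{\mathbf F}\rangle|\le Ck^{3/2}\sqrt s$. This is at most $\gamma sL^d/2$ when $k^4\le cn$. The calculation in (7) now gives risk at least $ch^{2\beta}$, which is the stated bound.

**(ii) Lipschitz outcomes.** When all $\tau_b$ are equal, (2) has at most two scales. For $\beta=1$, inequality (6) then bounds the gradient of $f$ by $Cc_0$. The priors in both lower bounds are thus supported on 1-Lipschitz functions if $c_0$ is small.

For the merged tree, predict at $z$ by the mean outcome in the smallest dyadic cube that contains $z$ and at least one training point. If this cube has side $2^{-j}$, the error is at most $\sqrt d\,2^{-j}$, and the next dyadic cube around $z$ is empty. The mean squared error is therefore at most
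$$d\sum_{j\ge0}4^{-j}\exp\big(-n2^{-(j+1)d}\big)\le Cn^{-2/d}.\qquad∎$$
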